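# A short convergence proof for the ball center algorithm in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, direct proof of the convergence results of Dehmiry and Yaghoobi for their ball center algorithm. The hypotheses are theirs: the feasible set is bounded with nonempty interior, the objectives are positive and normalized, and ball centers are exact. The algorithm stops for every positive tolerance, and its polytopes shrink to a set of weak efficient solutions. These solutions are efficient when the weighted target is a positive multiple of the criterion vector of an efficient solution. The proof rests on the fact that each polytope contains a scaled copy of the feasible set. It also shows that the cut levels converge linearly.

**Keywords:** Multiobjective linear programming, weak efficiency, ball center, method of centers, linear convergence.

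**MSC(2010):** Primary: 90C29; Secondary: 90C05.

## 1. Introduction

In multiobjective linear programming (MOLP), several linear functions are maximized over one polyhedron. A common goal is to find a single efficient or weak efficient solution that reflects the targets of a decision maker [5]. One way to reach such a solution is to cut the feasible set repeatedly and move to a center of what remains.

This idea goes back to Huard's method of centers [7]. Elzinga and Moore [6] used centers of largest inscribed balls in convex programming, and Murty and Oskoorouchi [9] used them in linear programming. Pironneau and Polak [10] and Mifflin [8] obtained linear rates for other methods of centers. Crouzeix, Ferland and Schaible [3] did so for a related parametric method in fractional programming.

Dehmiry and Yaghoobi [4] designed a ball center algorithm for MOLP. They assumed a bounded feasible set with nonempty interior, positive normalized objectives and, in their analysis, exact centers. They proved that the radii fall below every positive tolerance and that a center of radius zero is weak efficient. They also showed that a target proportional to an efficient criterion vector is recovered in the limit, with the weights absorbed into the target. Each of these three facts has its own proof by contradiction, and two of the proofs rely on the density of the interior of a convex set. We know of no other published proof.

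Here all these results are derived, under the same hypotheses, from one double inequality. Its right half appears inside the proof of [4, Theorem 5.5], and we reprove it. Its left half comes from shrinking the feasible set toward an optimal point, and it replaces all three indirect arguments. Such shrinking is a classical device, used for example in the analysis of the center of gravity method [2, Section 2.1]. The link between max-min problems and weak efficiency is also classical [1, 5]. Our contribution is to apply these ideas to this algorithm. No result of the cited papers is used in the proofs.

The paper proceeds as follows. Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 contains the whole convergence proof. Section 5 is a supplement on the convergence of the centers themselves, and Section 6 concludes.

## 2. Preliminaries on multiobjective linear programming

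For vectors $y,z$, we write $y\geqq z$ if $y_j\geqslant z_j$ for all $j$, and $y>z$ if $y_j>z_j$ for all $j$. We write $y\geq z$ if $y\geqq z$ and $y\neq z$. Norms are Euclidean, and $e_1,\dots,e_n$ are the coordinate vectors of $\mathbb R^n$. The problem is

$$\max\ Cx=(C_{1.}x,\dots,C_{p.}x)^T\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n\mid Ax\leqq b\}.\tag{2.1}$$

**Definition 2.1.** ([5]) A point $\hat x\in\mathcal X$ is

- *weak efficient* if no $x\in\mathcal X$ has $Cx>C\hat x$;
- *efficient* if no $x\in\mathcal X$ has $Cx\geq C\hat x$;
- *strictly efficient* if no $x\in\mathcal X\setminus\{\hat x\}$ has $Cx\geqq C\hat x$.

The sets of these points are denoted by $\mathcal X_{WE}$, $\mathcal X_E$ and $\mathcal X_{SE}$, respectively.

Throughout, we keep the following assumptions of [4]:

1. $\mathcal X$ is bounded and has nonempty interior.
2. $Cx>0$ for all $x\in\mathcal X$.
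3. $\|C_{j.}\|=1$ for $j=1,\dots,p$.

## 3. Ball centers and the algorithm

Let $B(x,\delta)=\{z\in\mathbb R^n\mid\|z-x\|\leqslant\delta\}$.

**Definition 3.1.** The *radius* of a nonempty polytope is the largest $\delta\geqslant0$ for which the polytope contains a ball $B(x,\delta)$. The center of any such largest ball is a *ball center*.

The maximum exists by compactness. If the radius is zero, every point of the polytope is a ball center.

The decision maker supplies targets $t>0$ and weights $w\geq0$ in $\mathbb R^p$. Put

$$\hat t=\frac{(w_1t_1,\dots,w_pt_p)^T}{\|(w_1t_1,\dots,w_pt_p)^T\|},\qquad \varphi(x)=\min_{j:\ \hat t_j>0}\frac{C_{j.}x}{\hat t_j}.$$

Note that $0\leqslant\hat t_j\leqslant1$ for all $j$. In this notation, the algorithm of [4] reads as follows.

**Algorithm 1.**

**Input:** Problem (2.1), the vector $\hat t$, and a tolerance $\epsilon>0$.

- **Step 1.** Put $k:=1$, $\theta_1:=0$ and $\mathcal X^1:=\mathcal X$.
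- **Step 2.** Choose a ball center $x^k$ of $\mathcal X^k$, and let $\delta_k$ be the radius of $\mathcal X^k$. If $\delta_k\leqslant\epsilon$, stop.
- **Step 3.** Let $\theta_{k+1}$ be the largest value of $\varphi$ at the points $x^k$ and $x^k\pm\delta_ke_i$, $i=1,\dots,n$. Put $\mathcal X^{k+1}:=\{x\in\mathcal X\mid Cx\geqq\theta_{k+1}\hat t\}$, increase $k$ by one, and return to Step 2.

**Output:** The last center $x^k$.

The trial points of Step 3 lie in $\mathcal X^k$, and the best of them lies in $\mathcal X^{k+1}$. Hence no $\mathcal X^k$ is empty. We study the infinite sequences obtained by ignoring the stopping test, which is the case "$\epsilon\to0$" of [4]. A run with tolerance $\epsilon$ is an initial part of such a sequence.

Define

$$\theta^*=\max_{x\in\mathcal X}\varphi(x)>0,\qquad \mathcal X^*=\{x\in\mathcal X\mid\varphi(x)=\theta^*\}.$$

The set $\mathcal X^*$ is nonempty and compact. Since $Cx>0$ on $\mathcal X$, the definitions give, for all $k\geqslant1$,

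$$\mathcal X^k=\{x\in\mathcal X\mid Cx\geqq\theta_k\hat t\}=\{x\in\mathcal X\mid\varphi(x)\geqslant\theta_k\},\qquad 0\leqslant\theta_k\leqslant\theta^*.\tag{3.1}$$

## 4. Main results

The following lemma bounds the radius from below by the remaining gap and from above by the progress made.

**Lemma 4.1.** *For every $k\geqslant1$,*

$$\delta_1\Big(1-\frac{\theta_k}{\theta^*}\Big)\ \leqslant\ \delta_k\ \leqslant\ \theta_{k+1}-\theta_k.\tag{4.1}$$

*Proof.* Take $x^*\in\mathcal X^*$ and put $\lambda=1-\theta_k/\theta^*\in[0,1]$. For $x\in\mathcal X$, the point $(1-\lambda)x^*+\lambda x$ is feasible, and

$$C\big((1-\lambda)x^*+\lambda x\big)\geqq(1-\lambda)Cx^*\geqq(1-\lambda)\theta^*\hat t=\theta_k\hat t.$$

So $\mathcal X^k$ contains a copy of $\mathcal X$ scaled by $\lambda$, whence $\delta_k\geqslant\lambda\delta_1$.

For each $j$, the point $x^k-\delta_kC_{j.}^T$ lies in $B(x^k,\delta_k)\subseteq\mathcal X^k$. Thus $C_{j.}x^k\geqslant\theta_k\hat t_j+\delta_k\geqslant(\theta_k+\delta_k)\hat t_j$, and so $\theta_{k+1}\geqslant\varphi(x^k)\geqslant\theta_k+\delta_k$. □

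**Theorem 4.2.** *Under assumptions 1–3, the following hold for every choice of exact ball centers in Algorithm 1.*

**(a)** *The number $q=1-\delta_1/\theta^*$ lies in $[0,1)$, and*
$$\delta_k\leqslant\theta^*-\theta_k\leqslant\theta^*q^{k-1}\qquad(k\geqslant1).$$
*In particular, the algorithm stops for every $\epsilon>0$.*

**(b)** *We have $\bigcap_{k=1}^\infty\mathcal X^k=\mathcal X^*\subseteq\mathcal X_{WE}$ and $\mathcal X^*\cap\mathcal X_E\neq\emptyset$. Every cluster point of $(x^k)$ belongs to $\mathcal X^*$, and so does $x^k$ whenever $\delta_k=0$.*

**(c)** *If $\hat t=\gamma C\hat x$ with $\gamma>0$ and $\hat x\in\mathcal X_E$, then $\mathcal X^*=\{x\in\mathcal X\mid Cx=C\hat x\}$ and $Cx^k\to C\hat x$. If moreover $\hat x\in\mathcal X_{SE}$, then $\mathcal X^*=\{\hat x\}$ and $x^k\to\hat x$.*

*Proof.* (a) By (4.1) and (3.1), $\delta_k\leqslant\theta^*-\theta_k$. In particular $0<\delta_1\leqslant\theta^*$, so $q\in[0,1)$. The two halves of (4.1) give

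$$\theta^*-\theta_{k+1}\leqslant\theta^*-\theta_k-\delta_k\leqslant q\,(\theta^*-\theta_k),$$

and the bound follows from $\theta_1=0$.

(b) Since $\theta_k\to\theta^*$, (3.1) gives $\bigcap_k\mathcal X^k=\mathcal X^*$. Since $\varphi(x^k)\geqslant\theta_k$ and $\varphi$ is continuous, all cluster points lie in $\mathcal X^*$. If $\delta_k=0$, then (4.1) gives $\theta_k=\theta^*$, so $x^k\in\mathcal X^k=\mathcal X^*$.

The relation $Cx>Cz$ implies $\varphi(x)>\varphi(z)$, so $\mathcal X^*\subseteq\mathcal X_{WE}$. A maximizer $z$ of $\sum_jC_{j.}x$ over $\mathcal X^*$ is efficient, because a feasible $x$ with $Cx\geq Cz$ would lie in $\mathcal X^*$ and have a larger sum.

(c) Here $\theta^*\geqslant\varphi(\hat x)=1/\gamma$. Every $x\in\mathcal X^*$ therefore satisfies $Cx\geqq\theta^*\hat t\geqq C\hat x$, and efficiency forces $Cx=C\hat x$. As $\mathcal X^*\neq\emptyset$ and $\varphi(x)$ depends only on $Cx$, we get $\mathcal X^*=\{x\in\mathcal X\mid Cx=C\hat x\}$. This set is $\{\hat x\}$ when $\hat x\in\mathcal X_{SE}$. Both limits follow from (b), because $\mathcal X$ is compact. □

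**Remark 4.3.** Theorem 4.2 contains all the convergence statements of [4].

| Statement in [4] | Content | Part of Theorem 4.2 |
|---|---|---|
| Theorem 5.2 | A center of radius zero is weak efficient | (b) |
| Theorem 5.5, Corollary 5.6 | The algorithm stops for every $\epsilon>0$ | (a) |
| Theorems 5.7 and 5.8, Corollary 5.9 | An efficient target is retained and recovered | (b), (c) |
| Theorem 5.11, Corollary 5.12 | Each $\mathcal X^k$, and their intersection, meets $\mathcal X_E$ | (b) |

The monotonicity statements [4, Lemma 5.3 and Corollary 5.4] follow as well. If $\delta_k>0$, then $\theta_{k+1}>\theta_k\geqslant0$ by (4.1). Also $x^k-\delta_kC_{l.}^T\in\mathcal X^k\setminus\mathcal X^{k+1}$, where $l$ attains the minimum defining $\varphi(x^k)$.

**Remark 4.4.** The proof gives two estimates that are not in [4]. First, since $q\leqslant e^{-\delta_1/\theta^*}$, for $0<\epsilon<\theta^*$ the algorithm stops within

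$$1+\Big\lceil\frac{\theta^*}{\delta_1}\ln\frac{\theta^*}{\epsilon}\Big\rceil$$

iterations. Second, by (4.1), its output satisfies $\varphi(x^k)\geqslant\theta_k\geqslant\theta^*-\epsilon\theta^*/\delta_1$. Hence no feasible $x$ has $Cx>Cx^k+(\epsilon\theta^*/\delta_1)\,\hat t$.

## 5. An example and the case of unique ball centers

This section is not needed for the results of [4] listed above. It explains why Theorem 4.2(b) speaks of cluster points, whereas the abstract of [4] speaks of convergence to a solution.

**Example 5.1.** In $\mathbb R^2$, use the orthonormal coordinates $u=(3x_1+4x_2)/5$ and $v=(4x_1-3x_2)/5$. Consider

$$\max\ (u,v)^T\quad\text{s.t.}\quad 1\leqslant u\leqslant2,\quad 2\leqslant v\leqslant5,$$

with $t=(1,1)^T$ and equal weights. Then $\varphi=\sqrt2\,u$ on $\mathcal X$.

Suppose that $\mathcal X^k$ is the rectangle $2-g\leqslant u\leqslant2$, $2\leqslant v\leqslant5$, with $0<g\leqslant1$. Its radius is $g/2$. Its ball centers are the points with $u=2-g/2$ and $2+g/2\leqslant v\leqslant5-g/2$. The best trial point is $x^k+\delta_ke_2$, where $u=2-g/10$. By induction, $\mathcal X^k$ is the rectangle with $g=10^{1-k}$.

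Choose the center with $v=3$ for odd $k$ and the one with $v=4$ for even $k$. Then $(x^k)$ has the two cluster points $(u,v)=(2,3)$ and $(2,4)$. Both are weak efficient, and neither is efficient.

Thus the centers need not converge when ties are broken arbitrarily. Ties are the only obstruction.

**Proposition 5.2.** *Suppose that every $\mathcal X^k$ of positive radius has exactly one ball center. Then either some $\delta_k$ is zero and $x^k\in\mathcal X_{WE}$, or $(x^k)$ converges to a point of $\mathcal X_{WE}$.*

*Proof.* By Theorem 4.2(b), it suffices to prove that $(x^k)$ converges when all $\delta_k$ are positive. In that case $\theta_k$ increases strictly to $\theta^*$.

Let $P$ be the polytope of triples $(x,\delta,\theta)$ satisfying

$$\delta\geqslant0,\quad 0\leqslant\theta\leqslant\theta^*,\quad A_{i.}x+\delta\|A_{i.}\|\leqslant b_i,\quad C_{j.}x-\delta\geqslant\theta\hat t_j\quad\text{for all } i,j.$$

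The last two families of inequalities say that $B(x,\delta)\subseteq\{z\in\mathcal X\mid Cz\geqq\theta\hat t\}$. So the points $(\theta_k,\delta_k)$ lie on the upper boundary of the projection of $P$ onto the $(\theta,\delta)$-plane. This projection is a polygon, so there is an $l$ such that all these points with $k\geqslant l$ lie on one edge.

For $k>l$, put $\mu=(\theta_{l+1}-\theta_l)/(\theta_k-\theta_l)\in(0,1]$. The triple

$$(1-\mu)(x^l,\delta_l,\theta_l)+\mu(x^k,\delta_k,\theta_k)$$

lies in $P$, and its last two entries are $\delta_{l+1}$ and $\theta_{l+1}$. By uniqueness, its first entry is $x^{l+1}$. Therefore

$$x^k=x^l+\frac{\theta_k-\theta_l}{\theta_{l+1}-\theta_l}\,(x^{l+1}-x^l),$$

which converges as $k\to\infty$. □

## 6. Conclusion

Under the hypotheses of [4], the convergence results for the ball center algorithm all follow from the double inequality (4.1). The same inequality gives a linear rate for the levels $\theta_k$, an iteration bound, and an error bound for the output. As in [4], the analysis concerns exact ball centers. Whether the line search approximations used there in computations enjoy similar guarantees is a question for further study.
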